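# Identification of hybrid systems with hidden state: when does prediction error minimization overfit?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study prediction error minimization over predictors formed by a switched affine recursion, threshold tests on its hidden state and on the data, and a switching logic. Performance is measured by the conditional mean square prediction error, averaged along the observed record. Given a compact set of admissible state matrices, we prove that the method is asymptotically optimal for every such hybrid structure and all bounded stationary ergodic data if and only if two conditions hold: the joint spectral radius is at most one, and an entropy of the unforced linear dynamics is zero. No mixing, noise density, switching margin or fading memory is assumed. Both conditions hold for commuting matrices with eigenvalues in the closed unit disc, and so for a stable linear system in feedback with any logic. The second fails on a nonempty open set of pairs of contractions in every dimension larger than one. In the commuting case we also obtain a polynomial finite-sample rate, without stationarity, for bounded data that are finite-valued or have bounded conditional densities.**

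## I. INTRODUCTION

We address the identification of a discrete time system from one record of its input $u$ and output $y$. In Prediction Error Minimization (PEM), one fixes a family of predictors $\hat y_k(\theta)$, each using the data up to time $k-1$, and selects a parameter $\hat\theta_t$ that minimizes, to within $1/t$, the empirical cost

$$J_t(\theta)=\frac1t\sum_{k=1}^t\big(y_k-\hat y_k(\theta)\big)^2. \tag{1}$$

A small value of (1) is useless if it is obtained by encoding the noise in $\theta$. To detect this, let $\bar y_k$ and $\sigma_k^2$ be the conditional mean and variance of $y_k$ given the earlier data, and introduce the *conditional cost*

$$\bar J_t(\theta)=\frac1t\sum_{k=1}^t\Big[\big(\bar y_k-\hat y_k(\theta)\big)^2+\sigma_k^2\Big]. \tag{2}$$

For fixed $\theta$, each term of (2) is the conditional expectation of the corresponding term of (1). We call PEM *asymptotically optimal* if

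$$\bar J_t(\hat\theta_t)-\inf_\theta\bar J_t(\theta)\to0\quad\text{almost surely (a.s.).} \tag{3}$$

When the family contains the conditional mean, (3) says that the fitted predictions approach it in mean square along the record.

Prandini [1] proved asymptotic optimality, in terms of the stationary expected cost, for piecewise affine autoregressive models of hinging hyperplanes type. Her proof combines geometric beta-mixing with a bound on the Pollard dimension. She proposed two continuations: more general hybrid models, and finite-sample results. We pursue both for interconnections of linear systems and logic in the sense of [2]. These have a hidden state, and the predictor is a discontinuous recursion. An arbitrarily small change of $\theta$ can alter one switching decision and then all later predictions.

The classical convergence theorem [3] requires smooth predictors with exponentially fading memory. Mixing can be replaced by ergodicity for function classes of finite dimension on a fixed window [4]. Recent single-trajectory results concern a measured state [5]–[7], quantized parameters [8], or other classes of state-space predictors [9]. To our knowledge, none covers a continuum of recursions that are discontinuous in a hidden state. Distribution-free complexity measures, including the sequential ones of [10], do not help here: a stable first-order hybrid predictor can shatter a record of any length (Example 1).

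Our results, for bounded data and the cost (2), are as follows.

- Theorem 1 characterizes the compact sets of state matrices for which (3) holds for every hybrid structure and all stationary ergodic data. The characterization involves only the unforced linear dynamics.
- Commuting matrices with eigenvalues in the closed unit disc are always safe, even if all other parameters are unconstrained (Corollary 1). Stability alone is not enough from dimension two on (Proposition 2).
- For these commuting matrices, $\sup_\theta|J_t-\bar J_t|\le t^{-\gamma}$ with high probability for some $\gamma>0$, provided the data are finite-valued or have bounded conditional densities (Theorem 2). Stationarity is not needed.

The closest ideas come from dynamical systems. McGoff and Nobel [11] related overfitting to entropy for families of continuous models without inputs. For a single autonomous piecewise affine map, entropy is bounded by an expansion term plus a multiplicity term. It vanishes for piecewise isometries and can be positive for piecewise contractions [12]–[14]. Our two conditions are counterparts of those two terms. The new difficulty is that the recursion is driven by the data and its coefficients are unknown. The estimates must therefore be uniform over coefficients of arbitrarily different magnitudes, and must respect causality.

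Section II describes the model class. Section III proves the characterization, and Section IV the finite-sample bound. Section V concludes.

## II. MATHEMATICAL FRAMEWORK

Write $z_k=(u_k,y_k)$ and $\bar z_k=(u_k,y_k,1)^T$ for $k\ge0$. The following assumption is in force throughout.

*Assumption 1:* $z_k\in[-1,1]^2$ for all $k$. □

Let $\mathcal A$ be a nonempty set of $p$-tuples of real $d\times d$ matrices. A *hybrid structure* over $\mathcal A$ consists of:

- a number $m$ of guards;
- a set of modes $\{1,\dots,S\}$, each assigned one of the $p$ positions in the tuple;
- a *logic* $\Lambda$, which is any map from finite strings over $\{0,1\}^m$ to modes.

For $A\in\mathcal A$, we write $A_s$ for the matrix assigned to mode $s$. The candidate predictors are

$$\begin{aligned}
b_k&=\big(H(c_ix_k+r_i\bar z_k)\big)_{i=1}^m,\qquad s_k=\Lambda(b_0,\dots,b_k),\\
x_{k+1}&=A_{s_k}x_k+B_{s_k}\bar z_k,\\
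\hat y_{k+1}(\theta)&=\operatorname{sat}\big(c^o_{s_k}x_k+r^o_{s_k}\bar z_k\big).
\end{aligned}\tag{4}$$

Here $H(a)=1$ for $a\ge0$, $H(a)=0$ otherwise, and sat is the projection onto $[-1,1]$. We call $b_k$ the *label* at time $k$. The parameter $\theta$ collects $A\in\mathcal A$, the matrices $B_s$, all the row vectors in (4), and $x_0\in\mathbb R^d$. Only $A$ is constrained.

Every finite automaton defines a logic. Mode-dependent guards are included, since the logic may ignore a guard. The sufficiency results below extend at once to a search over finitely many logics.

Two quantities will matter. The first is the joint spectral radius

$$\rho(A)=\lim_{n\to\infty}\max_{i_1,\dots,i_n}\|A_{i_n}\cdots A_{i_1}\|^{1/n},$$

where the indices run over the tuple. For the second, consider the unforced system with one homogeneous guard and one mode per matrix,

$$b_k=H(cx_k),\qquad x_{k+1}=A_{\Lambda(b_0,\dots,b_k)}x_k. \tag{5}$$

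For a fixed logic, count the strings $(b_0,\dots,b_{n-1})$ obtained as $A\in\mathcal A$, $c$ and $x_0$ vary. Let $N_n$ be the largest count over all logics. Restarting (5) at time $n$ gives $N_{n+n'}\le N_nN_{n'}$. Hence the *switching entropy*

$$h(\mathcal A)=\lim_{n\to\infty}\frac1n\log N_n$$

exists.

*Example 1:* Let $\epsilon_k=2H(x_k)-1$ and $x_{k+1}=(x_k-\epsilon_ku_k)/2$. If $u_k=4^{-k}/2$, then $w_k=4^kx_k$ satisfies $w_{k+1}=2w_k-\epsilon_k$. Every finite sign string is therefore produced by some $x_0$.

This input is not stationary, but a second state can generate it. The resulting state matrices

$$\begin{pmatrix}1/2&\mp1/2\\0&1/4\end{pmatrix}$$

have Euclidean norm at most $3/4$. If the $y_k$ are independent fair signs, the predictor $\hat y_{k+1}=\epsilon_k$ attains $J_t=0$. Its conditional cost is $2$, while the zero predictor has conditional cost $1$. This is the phenomenon found in [14]. □

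*Remark 1:* A cost that depends on $t$ is needed for the class (4). Take $y_k=0$, $x_k=2^{-k}$ and $\hat y_{k+1}=H(x_k-a)$. Then $J_t\to0$ for each $a>0$, but $\sup_{a>0}J_t=1$. Thus uniform convergence to a stationary cost fails even without noise. Whenever that convergence does hold, as in [1], property (b) of Theorem 1 makes the two notions of optimality equivalent. □

We use the following form of Warren's bound [15].

**(W)** $R$ real polynomials of degree at most $D$ in $q$ variables have at most $(50RD)^q$ sign patterns in $\{-,0,+\}^R$.

We also write $\mathrm{ent}(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$. For $\eta\le1/2$, a set of $n$ elements has at most $e^{n\,\mathrm{ent}(\eta)}$ subsets of size at most $\eta n$.

## III. ASYMPTOTIC OPTIMALITY OF THE IDENTIFIED MODEL

*Theorem 1:* Let $\mathcal A$ be compact. The following statements are equivalent.

(a) $\rho(A)\le1$ for all $A\in\mathcal A$, and $h(\mathcal A)=0$.

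(b) For every hybrid structure over $\mathcal A$ and every stationary ergodic process satisfying Assumption 1, $\sup_\theta|J_t(\theta)-\bar J_t(\theta)|\to0$ a.s.

(c) For every such structure and process, (3) holds. □

The implication from (b) to (c) follows as in [1, Lemma 1], because the difference in (3) is at most $2\sup_\theta|J_t-\bar J_t|+1/t$. The main task is to deduce (b) from (a). We first remove the logic from the problem by treating the modes as an arbitrary observed sequence.

A *signal* is a sequence

$$g_k=cx_k+r\bar z_k,\qquad x_{k+1}=A_{s_k}x_k+B_{s_k}\bar z_k,$$

determined by $\vartheta=(A,B,c,r)$ with $A\in\mathcal A$, by $x_0$, and by any mode string. It is *unforced* if $B=0$ and $r=0$.

A *decoder* of length $t$ is a list of Borel maps

$$(s_0,\dots,s_{k-1};z_0,\dots,z_k)\mapsto\{0,1\},\qquad 0\le k<t.$$

A set of decoders is *complete* for a record if, for every signal, one of its members returns $H(g_k)$ for all $k<t$ when given that record and the signal's mode string. The member may be chosen with hindsight, but each member is causal.

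*Lemma 1:* Let $\mathcal D$ be a deterministic finite set of decoders of length $t$. Let $1/\varepsilon$ be a positive integer, and put $m'=m+S(2/\varepsilon+1)$. Outside an event of probability at most $2|\mathcal D|^{m'}e^{-t\varepsilon^2/8}$, completeness of $\mathcal D$ for the observed record implies $\sup_\theta|J_t-\bar J_t|\le9\varepsilon$.

*Proof.* Add guards that compare each $c^o_sx_k+r^o_s\bar z_k$ with each multiple of $\varepsilon$ in $[-1,1]$. There are now $m'$ guards. Assign a decoder to each, and generate modes recursively by applying $\Lambda$ to the decoded labels of the original guards. Predict the largest added threshold reported as passed in the current mode, or $-1$ if there is none.

This defines at most $|\mathcal D|^{m'}$ causal predictors. If $\mathcal D$ is complete, induction on $k$ shows that, for every $\theta$, one of them reproduces the modes of (4) and stays within $\varepsilon$ of $\hat y_k(\theta)$. This replacement changes each of the two costs by at most $4\varepsilon$.

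For a fixed causal predictor the losses lie in $[0,4]$. By the Azuma–Hoeffding inequality, its two costs differ by more than $\varepsilon$ with probability at most $2e^{-t\varepsilon^2/8}$. A union bound concludes the proof. □

Our aim is now a complete set of subexponential size. We shall show that the forcing acts only at finitely many orders of magnitude. When $|g_k|$ is near one of them, its sign can be computed from a few rounded earlier values. When it is far from all of them, its sign is that of an unforced signal.

### A. The unforced dynamics

The next lemma adapts the halving argument of [16] and the construction of experts in [17].

*Lemma 2:* If $\log_2N_L\le\eta L$ and $\eta\le1/2$, there is a set $\mathcal E$ of decoders of length $L$ that is complete for unforced signals and satisfies $\log|\mathcal E|\le L\,\mathrm{ent}(\eta)$.

*Proof.* Identify each mode with its matrix index. For a history $\chi$ of alternating labels and modes, let $W(\chi)$ be the largest number of length-$L$ strings of (5) extending its labels, over all logics that agree with its modes. Initially $W=N_L$. When the next symbol is a label, $W(\chi)=W(\chi,0)+W(\chi,1)$, since the logic can be chosen separately on the two branches. Appending a mode cannot increase $W$.

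Guess the label with the larger value of $W$. Each mistake at least halves $W$, and $W\ge1$ along any unforced signal. There are thus at most $\eta L$ mistakes. For each set of at most $\eta L$ times, form the decoder that runs this rule on its own earlier outputs and reverses the guess at those times. These decoders form $\mathcal E$. □

For a row vector $c$ and a mode string, put

$$\ell_0=c,\qquad \ell_k=cA_{s_{k-1}}\cdots A_{s_0}.$$

Set $K=2^d$. A row vector is *dominated* by a family $(\ell_j)$ if it equals $\sum_j\alpha_j\ell_j$ with $\sum_j|\alpha_j|\le K$. By Carathéodory's argument, such a representation can be chosen on a linearly independent subfamily. The zero vector is dominated by the empty family.

Call a sequence *undominated* if none of its terms is dominated by its predecessors. Let $\kappa(\Delta)$ be the greatest length of an undominated subsequence of $\ell_0,\dots,\ell_{\Delta-1}$, over all $A\in\mathcal A$, all $c$ and all mode strings.

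Along an undominated sequence some determinants grow exponentially. They may start arbitrarily close to zero, so stability does not bound $\kappa$ directly. We use a classical fact of local analytic geometry [18], with a short proof.

*Lemma 3:* Let $P_1,P_2,\dots$ be holomorphic and bounded by one on a common neighborhood of a point of $\mathbb C^q$. There are $n$ and $C$ such that, on a smaller neighborhood, $|P_j|\le C\max_{i\le n}|P_i|$ for all $j$.

*Proof.* For a summable sequence $a$, put $P_a=\sum_ja_jP_j$. The ring of germs at the point is Noetherian, so finitely many $P_{a^1},\dots,P_{a^N}$ generate the ideal generated by all the $P_a$. Let $\Psi=\max_i|P_{a^i}|$.

For large integers $\nu$, consider the set of $a$ such that $|P_a|\le\nu\Psi$ on the ball of radius $1/\nu$ about the point. These sets are closed and absolutely convex, and they cover the space of summable sequences. By Baire's theorem, $|P_a|\le C_0\|a\|_1\Psi$ on a fixed ball, for all $a$.

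Choose $n$ so that the tail of each $a^i$ beyond $n$ has norm at most $1/(2C_0)$. Then $\Psi\le C_1\max_{i\le n}|P_i|+\Psi/2$ on that ball. Since $|P_j|\le C_0\Psi$, the claim follows. □

*Lemma 4:*

(i) If $\mathcal A$ is compact and $\rho\le1$ on $\mathcal A$, then $\kappa(\Delta)=o(\Delta)$.

(ii) If every tuple in $\mathcal A$ consists of commuting matrices with spectral radii at most one, then $\kappa(\Delta)\le C\Delta^{1-1/(S+1)^d}$, where $C$ depends only on $d$ and $S$.

*Proof.* (i) Suppose that, for some integer $G$, we have $\kappa(\Delta)\ge2\Delta/G$ for arbitrarily large $\Delta$. Fix $N$, take such a $\Delta>GN$, and let $k_0<k_1<\cdots$ be the times of a longest undominated subsequence.

Some index $j<\kappa(\Delta)-N$ satisfies $k_{j+n}-k_j\le Gn$ for all $n\le N$. Otherwise, jumping successively from each index to one that violates the inequality would cover a time greater than $G(\kappa(\Delta)-N)>\Delta$.

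Move the time origin to $k_j$. The sequence stays undominated, because the old row vectors are the new ones multiplied on the right by a common matrix. Thus, for every $N$, there are $A\in\mathcal A$, a unit vector $c$, a mode string, and an undominated sequence at times $0=k_0<\dots<k_N$ with $k_n\le Gn$. Let $d_n$ be the rank of its first $n+1$ terms.

Pass to a subsequence in $N$ along which $(A,c)$ converges to some $(A^*,c^*)$, and along which each mode, each $k_n$ and each $d_n$ is eventually constant. From now on we use the limiting modes, times and ranks. There are $n_0$ and $d_*\ge1$ such that $d_n=d_*$ for $n\ge n_0$. Let $V_n(A,c)$ be the largest modulus of a $d_*\times d_*$ minor of the matrix with rows $\ell_{k_0},\dots,\ell_{k_n}$.

Choose $\eta>0$ with $(1+\eta)^{dG}\le3/2$. Since $\rho(A^*)\le1$, there is a norm on $\mathbb C^d$ in which all $\|A^*_s\|<1+\eta$. Hence $V_n\le C(3/2)^n$ on a complex neighborhood of $(A^*,c^*)$.

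Divide each minor by $C(3/2)^n$, where $n$ is the index of its last row, and apply Lemma 3. This gives $n_1\ge n_0$ and a neighborhood on which

$$V_n\le C'(3/2)^nV_{n_1}\qquad\text{for all }n\ge n_1. \tag{6}$$

Given $n$, take a member of the subsequence that lies in this neighborhood and agrees with the limiting objects up to index $n$. For this member $V_{n_1}>0$. If $n_1<j\le n$, expand $\ell_{k_j}$ in the rows of a minor attaining $V_{j-1}$. It is not dominated, so some coefficient exceeds $K/d\ge2$ in modulus. Exchanging the corresponding row gives $V_j\ge2V_{j-1}$. Therefore $V_n\ge2^{n-n_1}V_{n_1}$, which contradicts (6) for large $n$.

(ii) Let $n_k\in\mathbb N^S$ count the occurrences of each mode before time $k$, so that $\ell_k=cA^{n_k}$ in multi-index notation. Let $T_0$ be the set of count vectors of an undominated subsequence. Write $|T_0|=\Delta/G_0$, and set $G_{i+1}=(4G_i)^{S+1}$. Suppose that $\Delta\ge4G_d$. We follow the proof of the cube lemma [19].

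Given $T_i$ with $|T_i|\ge\Delta/G_i$, at least $|T_i|/4$ of its consecutive time gaps are at most $2G_i$. The corresponding increments take at most $(3G_i)^S$ values. Hence there are a nonzero $p_{i+1}\in\mathbb N^S$ and $T_{i+1}\subset T_i$ such that

$$T_{i+1}+p_{i+1}\subset T_i,\qquad |T_{i+1}|\ge\Delta/G_{i+1}.$$

For $n\in T_d$, all the points $n+\sum_{i\in I}p_i$ with $I\subset\{1,\dots,d\}$ lie in $T_0$.

Triangularize the matrices simultaneously over $\mathbb C$, and let $\mu_i$ be the $i$th diagonal entry of $A^{p_i}$. Then $|\mu_i|\le1$ and

$$cA^n\prod_{i=1}^d(A^{p_i}-\mu_i\mathrm{Id})=0.$$

Expanding and taking real parts shows that the row vector at $n+p_1+\dots+p_d$ is dominated by earlier ones. This contradiction gives $\Delta<4G_d\le CG_0^{(S+1)^d}$, as required. □

### B. Affine functions of the data

The next lemma is our only use of the distribution of the data. Part (i) is a known bracketing property of half-spaces.

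*Lemma 5:* Let $P$ be a probability on $[-1,1]^D$ and let $\eta>0$. There are $M\ge1$ and a finite family $\mathcal B$ of Borel sets such that every affine function $v$ has the following properties.

(i) There are $E,U\in\mathcal B$ with $P(U)\le\eta$ such that $\{v\ge0\}$ and $E$ coincide outside $U$.

(ii) There are positive numbers $\lambda_1,\dots,\lambda_{D+1}$ and $U\in\mathcal B$ with $P(U)\le\eta$ such that, outside $U$, either $v=0$ or $|v|\in\bigcup_i[\lambda_i/M,\lambda_iM]$.

*Proof.* We prove (i) for finite measures on bounded subsets of affine spaces, by induction on the dimension. Dimension zero and the zero function are trivial. Normalize $v$ to the unit sphere of affine functions. For $f$ on this sphere, choose $\delta>0$ with $P(0<|f|\le\delta)\le\eta/2$. Every $v$ close enough to $f$ has the sign of $f$ wherever $|f|>\delta$. On $\{f=0\}$, apply the induction hypothesis with $\eta/2$. Finitely many such neighborhoods cover the sphere.

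For (ii), we first find $M$ such that, for every $v$ and suitable $\lambda_i$, the exceptional set has probability at most $\eta/2$. If there were none, choose $v_N$ failing for $M=N$. Along a subsequence,

$$v_N=\sum_i\lambda_{i,N}f_i,\qquad\lambda_{i,N}>0,\qquad\lambda_{i+1,N}/\lambda_{i,N}\to0,$$

with at most $D+1$ fixed affine functions $f_i$. To see this, take a limit $f_1$ of the normalized $v_N$, subtract the orthogonal projections on $f_1$, and repeat.

At a given point, either all $f_i$ vanish, or $v_N/\lambda_{i,N}$ has a nonzero limit for the first $i$ with $f_i\ne0$. By dominated convergence the exceptional probability tends to zero, a contradiction.

The exceptional set is a Boolean combination of a bounded number of sets of the form $\{v'\ge0\}$ with $v'$ affine. Approximate each by (i), with total error probability at most $\eta/2$. Take for $U$ the same combination of the approximating sets, together with all the error sets. Only finitely many such $U$ arise, and each has probability at most $\eta$. □

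### C. Construction of the decoders

Fix a signal of length $t$. By slightly increasing the constant term in $r$, we may assume that all $g_k\ne0$, without changing any $H(g_k)$.

Divide time into *short blocks* of length $L$ and *long blocks* of length $\Delta$, a multiple of $L$. We disregard the final incomplete long block for now. Within a block, count time from its start. Then

$$g_k=\ell_kx+f_k(z_0,\dots,z_k),$$

where $x$ is the initial state of the block, and $f_k$ is affine with coefficients determined by $\vartheta$ and $s_0,\dots,s_{k-1}$.

Suppose that $\ell_k=\sum_{j\in I}\alpha_j\ell_j$, where $(\ell_j)_{j\in I}$ is linearly independent. The *residual*

$$g_k-\sum_{j\in I}\alpha_jg_j=f_k-\sum_{j\in I}\alpha_jf_j \tag{7}$$

is an affine function of the block's data that does not involve $x$. For a given $\vartheta$, short blocks have at most $R=S^LL2^L$ residuals, counting all mode strings and all choices of $k$ and $I$.

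Let *scales* $\lambda_1,\dots,\lambda_J>0$ and a number $M\ge1$ be given, and put $M_1=(d+1)M$. A short block is *regular* if every residual, evaluated at its data, is zero or has modulus in $\bigcup_i[\lambda_i/M,\lambda_iM]$. A time $k$ is *near* the scale $\lambda$ if $\lambda/M_1\le|g_k|\le\lambda M_1$. It is *free* if it is near no scale.

*Lemma 6:* In a regular short block, there is $\xi\in\mathbb R^d$ such that $H(g_k)=H(\ell_k\xi)$ at all free times.

*Proof.* Among the vectors $\ell_k/|g_k|$ with $k$ free, choose a basis of their span with maximal volume, indexed by $I$. By Cramer's rule, each free $k$ has a representation $\ell_k=\sum_{j\in I}\alpha_j\ell_j$ with $|\alpha_jg_j|\le|g_k|$.

Choose $\xi$ such that $\ell_j\xi=g_j$ for $j\in I$. Then $v=g_k-\ell_k\xi$ is a residual, and $|v|\le(d+1)|g_k|$. If $v=0$, we are done. Otherwise $\lambda/M\le|v|\le\lambda M$ for some scale $\lambda$, so $|g_k|\ge\lambda/M_1$. Since $k$ is free, this forces $|g_k|>\lambda M_1\ge|v|$. Thus $g_k-v$ has the sign of $g_k$. □

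We next treat the times near a scale $\lambda$. In each long block, scan in order the times with $|g_k|\le\lambda M_1$. Put $k$ in a set $F$ if $\ell_k$ is not dominated by the row vectors already selected. Then $|F|\le\kappa(\Delta)$.

Set $\delta=\lambda/(4KM_1)$. For $j\in F$, choose an integer $q_j$ with

$$|g_j-q_j\delta|\le\delta,\qquad|q_j|\le4KM_1^2.$$

Now let $k$ be any time in the block. If $\ell_k$ is dominated by $\{\ell_j:j\in F,\ j\le k\}$, take the lexicographically first independent subfamily $I$ that dominates it, with coefficients $\alpha_j$, and define

$$\tilde g_k=\Big(f_k-\sum_{j\in I}\alpha_jf_j\Big)+\delta\sum_{j\in I}\alpha_jq_j.$$

By (7), $|\tilde g_k-g_k|\le\lambda/(4M_1)$. Perform the two *tests*

$$\tilde g_k-\frac{\lambda}{2M_1}\ge0,\qquad-\tilde g_k-\frac{\lambda}{2M_1}\ge0. \tag{8}$$

If $\ell_k$ is not dominated, let both tests be the false inequality $-1\ge0$. A successful test gives the correct sign of $g_k$. At a time near $\lambda$, the vector $\ell_k$ is dominated by the construction of $F$, and one test succeeds.

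The *message* of the signal consists of:

- for each short block, a member of a set $\mathcal E$ that is complete for unforced signals, chosen in regular blocks to return $H(\ell_k\xi)$ with $\xi$ as in Lemma 6;
- for each long block and each scale, the pair $(F,q)$.

With $\kappa=\kappa(\Delta)$, the logarithm of the number of possible messages is at most

$$\frac tL\log|\mathcal E|+Jt\,\frac{\kappa}{\Delta}\log\frac{9eKM_1^2\Delta}{\kappa}. \tag{9}$$

The decoding rule uses the first successful test, and uses the chosen member of $\mathcal E$ if no test succeeds. It is causal, and it is correct throughout every regular short block.

Given the message, the rule depends on $\vartheta$ and the scales only through the tests (8). For each scale, these form a finite list of affine inequalities in the data, indexed by $(k,s_0,\dots,s_{k-1},F,q)$ with $k<\Delta$. The same list serves every long block. It remains to approximate these lists by finitely many.

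*Proposition 1:* Suppose that $h(\mathcal A)=0$, that $\kappa(\Delta)=o(\Delta)$, and that the data are stationary and ergodic. For every $a>0$ there are deterministic sets $\mathcal D_t$ of decoders such that, a.s. for all large $t$, the set $\mathcal D_t$ is complete and $\log|\mathcal D_t|\le at$.

*Proof.* Fix $0<\eta<1/6$. We make four choices in order.

First, choose $L$ with $\log_2N_L\le\eta L$, and take $\mathcal E$ from Lemma 2.

Second, apply Lemma 5(ii) to the law of $L$ consecutive observations, with tolerance $\eta/(2RL)$. This fixes $M$, and gives $J=R(2L+1)$ scales for each $\vartheta$. A short block can be irregular only if its data lie in one of $R$ exceptional sets. These sets depend on $\vartheta$, but belong to one finite family. Apply Birkhoff's theorem to the sliding windows and to each set of the family. Almost surely, for all large $t$ and simultaneously for all $\vartheta$, at most $\eta t$ times lie in irregular blocks.

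Third, choose $\Delta$ so large that the second term of (9) is at most $\eta t$. This is possible because $J$ and $M_1$ are already fixed.

Fourth, let $R'$ be the total length of the $J$ lists of tests. Replace each test on $(z_0,\dots,z_k)$ by membership in the set $E$ given by Lemma 5(i) for the law of that window, with tolerance $\eta/(2R')$. Causality is preserved, and the number of possible modified lists is finite and independent of $t$. By Birkhoff's theorem again, a.s. for all large $t$ and all signals, the replacement changes the output at no more than $\eta t$ times.

Including the final incomplete block, there are at most $3\eta t$ errors for large $t$. Let $\mathcal D_t$ contain one decoder for each message, each choice of modified lists, and each set of at most $3\eta t$ times at which the output is reversed. This set is complete, and

$$\log|\mathcal D_t|\le t\big[\mathrm{ent}(\eta)+\eta+\mathrm{ent}(3\eta)\big]+O(1).$$

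It suffices to take $\eta$ small. □

Under (a), Lemma 4(i) allows us to apply Proposition 1 with $a=\varepsilon^2/(16m')$. Lemma 1 and the Borel–Cantelli lemma give $\limsup_t\sup_\theta|J_t-\bar J_t|\le9\varepsilon$ a.s. Letting $\varepsilon\to0$ proves (b).

### D. Necessity of the conditions

*Lemma 7:* Suppose that a hybrid structure produces at least $e^{at}$ label strings of length $t$, for some $a>0$ and all large $t$, using parameters for which the guards and the state ignore the data. Enlarge the modes so that they also record the current label. Then (3) fails a.s. when $u_k=0$ and the $y_k$ are independent fair signs.

*Proof.* For each large $t$, some guard $i$ produces at least $e^{at/m}$ binary strings. By the Sauer–Shelah lemma [20], these take all possible values on a set $I_t$ of at least $\beta t$ times, where $\beta\in(0,1)$ does not depend on $t$.

Choose parameters, depending only on $(y_{k+1})_{k\in I_t}$, such that $\epsilon_k=2b_k^i-1$ equals $y_{k+1}$ on $I_t$. Set $\hat y_{k+1}=\beta\epsilon_k$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\sum_{k\notin I_t}\epsilon_ky_{k+1}=o(t)$ a.s. Hence $J_t(\hat\theta_t)\le1-\beta^2+o(1)$.

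For these data, $\bar J_t(\theta)=1+t^{-1}\sum_k\hat y_k(\theta)^2$, whose infimum is one. The triangle inequality gives

$$\liminf_t\bar J_t(\hat\theta_t)\ge1+\big(1-\sqrt{1-\beta^2}\big)^2>1.\qquad\square$$

We now show that (c) fails whenever (a) does.

Suppose first that $h(\mathcal A)>a>0$. For every $n_0$, some logic in (5) produces at least $e^{aj}$ strings of each length $j\le n_0$. Otherwise, $N_n\le\max_{1\le j\le n_0}e^{aj}N_{n-j}$ for $n>n_0$, which would give $h(\mathcal A)\le a$. A diagonal argument yields one logic with this property for all $j$, and Lemma 7 applies.

Suppose next that $\rho(A)>1$ for some $A\in\mathcal A$. By the Berger–Wang theorem [21], some product of its matrices has spectral radius greater than one. Repeat that product periodically. Denote the successive factors by $A^{(k)}$, and the product of the first $k$ by $\Pi_k$. Then $\|\Pi_k\|_\infty$ grows exponentially.

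Choose an integer $Q\ge\max_s\|A_s\|_\infty$. Guards comparing each coordinate with the integers in $[-Q,Q]$ determine the componentwise integer part of any $x\in[-Q,Q]^d$. A finite automaton can thus implement

$$x_{k+1}=A^{(k)}\big(x_k-\lfloor x_k\rfloor\big),$$

which preserves this cube. Two initial states in the cube with the same labels up to time $k$ satisfy $\|\Pi_k(x_0-x_0')\|_\infty<1$. A unit segment in a direction of greatest expansion therefore gives at least $\|\Pi_k\|_\infty$ label strings. Lemma 7 applies again, and Theorem 1 is proved. □

### E. Checking the entropy condition

*Proposition 2:*

(i) If the products of fewer than $n$ matrices define only $e^{o(n)}$ distinct functions on $\mathcal A$, then $h(\mathcal A)=0$.

(ii) Let $d\ge2$, and let $A_1,A_2$ be invertible. Suppose that $A_1$ has a simple real eigenvalue of strictly smallest modulus, with eigenvector $w$ and complementary invariant hyperplane $W$. If $A_2^{-1}w\notin W\cup\mathbb Rw$, then $h(\{(A_1,A_2)\})>0$. Moreover, (3) fails for a finite automaton with two guards and independent data.

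*Proof.* (i) For any logic, the string produced by (5) is determined by the table of values $H(c\Pi x_0)$, where $\Pi$ runs over the distinct products. By (W), there are $e^{o(n)}$ such tables.

(ii) Choose $c_1,c_2$ so that $(c_1x)(c_2x)$ is positive at $w$ and negative at $A_2^{-1}w$. In projective space, take a compact neighborhood $U$ of $\mathbb Rw$ and put $U'=A_2^{-1}U$. If $U$ is small, both sets avoid $W$, and the product is positive on $U$ and negative on $U'$.

For large $n$, we have $A_1^{-n}(U\cup U')\subset U$. Thus both $A_1^nU$ and $A_1^nA_2U'$ contain $U\cup U'$.

Consider the automaton that reads the two guards. If they agree, it applies $A_1$ for $n$ steps. Otherwise it applies $A_2$, and then $A_1$ for $n$ steps. It then reads again. Every finite itinerary between $U$ and $U'$ occurs, so Lemma 7 applies. Finally, positive rescaling of the matrices does not affect the labels or $h$. After rescaling to $\rho<1$, Theorem 1 gives $h>0$. □

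For each $A_1$ as in (ii), the condition holds for almost every $A_2$. It is also an open condition on the pair and is invariant under rescaling. No margin of stability can therefore replace the entropy condition.

*Corollary 1:* Let $\mathcal A$ be the set of all commuting $p$-tuples with spectral radii at most one. Then (b) and (c) of Theorem 1 hold.

*Proof.* There are at most $n^p$ distinct products of fewer than $n$ factors. Proposition 2(i) and Lemma 4(ii) give the hypotheses of Proposition 1, which does not require compactness. □

The corollary covers an unknown stable or marginally stable linear system in feedback with relays, quantizers and automata, with mode-dependent input and output gains. It also covers all first-order models with poles in $[-1,1]$, and banks of timers and leaky integrators with resets. Piecewise affine autoregressive predictors, continuous or not, correspond to a single nilpotent state matrix.

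## IV. FINITE-SAMPLE PROPERTIES

We now replace stationarity by the following assumption.

*Assumption 2:* Either (i) all $z_k$ belong to a fixed finite set $Z$, or (ii) each $z_k$ has a conditional density, given the earlier data, bounded by a constant $\bar p$. □

*Theorem 2:* Let $\mathcal A$ be as in Corollary 1, and let Assumptions 1 and 2 hold. There is $\gamma>0$, depending only on $d$ and $S$, such that for every logic and all $t\ge t_0$,

$$\sup_\theta|J_t(\theta)-\bar J_t(\theta)|\le t^{-\gamma}$$

with probability at least $1-\exp(-t^\gamma)$. On this event, $\bar J_t(\hat\theta_t)\le\inf_\theta\bar J_t(\theta)+2t^{-\gamma}+1/t$. The number $t_0$ depends only on $d$, $S$, $m$, and $|Z|$ or $\bar p$. □

Section III used exponentially many scales in $L$. The next lemma, in the spirit of [22], shows that polynomially many suffice.

*Lemma 8:* Let $\mu_1,\dots,\mu_n$ be real and let $Q\ge1$. The nonzero values $|\sum_ia_i\mu_i|$, with integers $|a_i|\le Q$, lie in at most $n$ intervals of the form $[\lambda,\Gamma\lambda]$, where $\Gamma=n\,n!\,Q^n$.

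*Proof.* Otherwise, a greedy selection gives $n+1$ values, each more than $\Gamma$ times the preceding one. By Cramer's rule, their coefficient vectors satisfy a nontrivial integer relation with coefficients at most $n!\,Q^n$ in modulus. The largest value in this relation cannot be cancelled by the others. □

*Proof of Theorem 2.* We write $\mathrm{poly}(L)$ for any quantity bounded by $L^a$ for large $L$, where $a$ depends only on $d$ and $S$. How large $L$ must be may also depend on $|Z|$ or $\bar p$. At the end, $L$ will be a small power of $t$, so we may assume $t\le e^L$.

*Step 1: unforced signals.* Use the tables in the proof of Proposition 2(i) as decoders. By (W), $\log|\mathcal E|=O(\log L)$.

*Step 2: rounding in case (ii).* Consider a list of $e^{\mathrm{poly}(L)}$ affine functions of the $D=\mathrm{poly}(L)$ scalar data in a block. Suppose that their coefficients are ratios of polynomials of degree $\mathrm{poly}(L)$ in $(\vartheta,\lambda)$, with the applicable formulas selected by the signs of $e^{\mathrm{poly}(L)}$ further such polynomials.

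Divide each nonzero function by the largest modulus of its coefficients. Then round the coefficients down to multiples of $\tau$, where $1/\tau$ is an integer. Call a block *bad* if some nonzero rounded function has modulus at most $2(D+1)\tau$ at its data. In any other block, each nonzero normalized function has the sign of its rounded version, and has modulus in $[\tau,D+1]$.

A nonzero rounded function has a coefficient of modulus one. Hence it either has modulus at least $1/2$ on the whole cube, or has a nonconstant coefficient of modulus at least $1/(2D)$. The conditional density of the block is at most $\bar p^{D/2}$. For a fixed rounded list, the conditional probability of a bad block is therefore at most $e^{\mathrm{poly}(L)}\tau$. Choose $\log(1/\tau)=\mathrm{poly}(L)$ so that this is at most $1/t$. The number $X$ of bad blocks then satisfies

$$E[e^X]\le\big(1+(e-1)/t\big)^t\le e^2.$$

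After clearing denominators, normalization and rounding are determined by the signs of $e^{\mathrm{poly}(L)}$ polynomials of degree $\mathrm{poly}(L)$. By (W), there are $e^{\mathrm{poly}(L)}$ rounded lists. Markov's inequality and a union bound show that, with probability at least $1-e^{-L}$, every rounded list has at most $\mathrm{poly}(L)$ bad blocks.

*Step 3: scales.* By Cramer's rule, each coefficient of a short-block residual is a ratio of polynomials in the entries of $\vartheta$. These have degree $O(L)$ and integer coefficients of size $e^{O(L)}$. In case (i), the same holds for each value of a residual, with a numerator that is also affine in the coordinates of the points of $Z$. Only $\mathrm{poly}(L)$ monomials occur.

Apply Lemma 8 to the values of these monomials, for both numerators and denominators. We obtain $J=\mathrm{poly}(L)$ scales, with $\log M=\mathrm{poly}(L)$, whose intervals contain the moduli of all nonzero values in case (i), or of all nonzero coefficients in case (ii).

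In case (i), every short block is thus regular. In case (ii), apply Step 2 to the list of residuals, with undefined entries set to zero, and multiply $M$ by $(D+1)/\tau$. All but $\mathrm{poly}(L)$ short blocks are then regular.

*Step 4: tests.* By Lemma 4(ii), we can choose $\Delta=\mathrm{poly}(L)$ so that the second term of (9) is at most $t/L$. Each scale has $e^{\mathrm{poly}(L)}$ tests. By Cramer's rule, their coefficients and the choice of $I$ have the form required in Step 2.

In case (i), record the outcomes of all tests on all $Z$-valued blocks. By (W), there are $e^{\mathrm{poly}(L)}$ such tables as $(\vartheta,\lambda)$ varies. In case (ii), use the rounded tests. They remain causal, and they change the outcome only in bad long blocks. In either case, there are $e^{\mathrm{poly}(L)}$ choices for all $J$ scales together.

*Step 5: conclusion.* Outside an event of probability at most $2e^{-L}$, the decoding rule makes at most $\mathrm{poly}(L)$ errors for every signal. Specifying the time of each costs $\log t\le L$. We obtain a deterministic set $\mathcal D_t$, complete outside that event, with

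$$\log|\mathcal D_t|\le O\Big(\frac{t\log L}{L}\Big)+\mathrm{poly}(L).$$

Taking $L$ to be a sufficiently small power of $t$ gives $\log|\mathcal D_t|\le t^{1-\gamma_0}$ for large $t$, with $\gamma_0=\gamma_0(d,S)\in(0,1)$.

Apply Lemma 1 with $1/\varepsilon=\lceil t^{\gamma_0/4}\rceil$. Then $m'\log|\mathcal D_t|=O(t^{1-3\gamma_0/4})$, while $t\varepsilon^2$ is of order $t^{1-\gamma_0/2}$. The theorem follows for sufficiently small $\gamma$. □

*Remark 2:* The finite family of predictors constructed in this proof does not depend on the law of the data. Exponentially weighted averaging over $N$ predictors has cumulative square-loss regret at most $8\log N$ on $[-1,1]$ [23]. For each large horizon $t$, one causal predictor therefore achieves average loss at most $\inf_\theta J_t(\theta)+t^{-\gamma}$, possibly with a smaller $\gamma$, while predicting each output before seeing it. This holds for every record under Assumption 2(i), and with probability at least $1-\exp(-t^\gamma)$ under Assumption 2(ii). □

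## V. CONCLUSIONS

For a compact set of state matrices, two properties of the unforced dynamics decide whether PEM is asymptotically optimal in conditional cost for all hybrid structures and all bounded stationary ergodic data. Commuting matrices with eigenvalues in the closed unit disc have both properties, whereas two arbitrarily strong contractions may not. In the commuting case, a polynomial finite-sample rate holds for finite-valued data and for data with bounded conditional densities.

The necessity statement produces some structure that overfits, and does not exclude good behavior of a particular one. The exponent in Theorem 2 is small and is not claimed to be optimal. We have not addressed the computation of $\hat\theta_t$, or its performance over an infinite future, which requires further assumptions (Remark 1).

## REFERENCES

[1] M. Prandini, "Piecewise affine systems identification: a learning theoretical approach," in *Proc. 43rd IEEE Conf. on Decision and Control*, 2004.

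[2] E. D. Sontag, "Interconnected automata and linear systems: A theoretical framework in discrete time," in *Hybrid Systems III*. Springer, 1996, pp. 436–448.

[3] L. Ljung, "Convergence analysis of parametric identification methods," *IEEE Trans. Automat. Contr.*, vol. 23, pp. 770–783, 1978.

[4] T. M. Adams and A. B. Nobel, "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling," *Ann. Probab.*, vol. 38, pp. 1345–1367, 2010.

[5] I. Ziemann and S. Tu, "Learning with little mixing," in *Proc. NeurIPS*, 2022.

[6] A. Block, M. Simchowitz, and R. Tedrake, "Smoothed online learning for prediction in piecewise affine systems," in *Proc. NeurIPS*, 2023.

[7] S. G. W. Wang and H. Tyagi, "Learning switched non-linear dynamical systems from a single trajectory," arXiv:2607.23502, 2026.

[8] A. Metakalard, F. Lauer, K. Colin, and M. Gilson, "Uniform error bounds for quantized dynamical models," arXiv:2602.15586, 2026.

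[9] M. Petreczky, J. Leth, E. Lukacs, and B. Daroczy, "From PAC bounds on the generalization error to PAC bounds on the parameter estimation error," arXiv:2611.09767, 2026.

[10] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, 2015.

[11] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," *Ann. Statist.*, vol. 48, 2020.

[12] J. Buzzi, "Piecewise isometries have zero topological entropy," *Ergodic Theory Dynam. Systems*, vol. 21, 2001.

[13] B. Kruglikov and M. Rypdal, "Entropy via multiplicity," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[14] ——, "A piece-wise affine contracting map with positive entropy," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[15] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

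[16] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[18] M. Hervé, *Several Complex Variables: Local Theory*. Oxford University Press, 1963.

[19] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.

[20] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[21] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[22] A. Frank and É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[23] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.
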